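\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\title{\LARGE\bf The Sharp Population Threshold for Mean-Field Control\\
of a Persistent Monotone Infection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many users a homogeneous network must have before
the infinite-population strategy against an infection becomes near-optimal,
as the discount factor $\beta$ tends to one. The mean dynamics are assumed to
be smooth and monotone, with a curvature bound and no infection from outside,
and the cost is strictly increasing in the infected fraction. It is also
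assumed that the manager can steer the environment and suppress the
infection, and that the infection grows under the cheapest management. When
the number of users $n$ satisfies $(1-\beta)\log n\to\kappa$, the normalized
optimal cost converges to $v(\min\{\kappa,\kappa^*\})$, where the increasing
function $v$ is obtained from a finite Markov decision problem and
$0<\kappa^*<\infty$. The normalized cost of the infinite-population strategy
converges to $v(\kappa^*)$ for every $\kappa>0$. Hence, for $\kappa>0$, that
strategy is asymptotically optimal if and only if $\kappa\ge\kappa^*$. Below
the threshold it is beaten by a constant factor by an eradication campaign
that never observes the users. In the rumor control example of Arabneydi and
Aghdam, $\kappa^*\approx0.264$; with $\beta=0.999$ and up to $10^9$ users, the
infinite-population strategy costs more than four times the optimum.
\end{abstract}

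\section{Introduction}

Diseases and rumors spread through networks that are far too large to be
described node by node. Interventions are therefore usually designed on a
mean-field model, in which the infected fraction is a real number and the
randomness of individual users is averaged out~\cite{pastor,nowzari}. Such a
design is useful only if the actual network is large enough, and the size
required depends on how far ahead the manager looks.

Arabneydi and Aghdam~\cite{AA} consider $n$ homogeneous users, a finite set of
management options and a Markovian infectious process. They solve the finite
problem by dynamic programming and construct an infinite-population strategy
$\tilde g$ that does not observe the users. They ask when $\tilde g$ is a
meaningful substitute for the finite-population solution. Their Theorem~3
states that, under a stability condition, the cost of $\tilde g$ is within
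$O(1/\sqrt n)$ of the infinite-population optimum. In their rumor control
example the stated prefactor is quadratic in the horizon $1/(1-\beta)$, which
suggests that polynomially many users are enough.

In the theory of mean-field control, convergence rates are known for a fixed
horizon or discount factor. Gast and Gaujal~\cite{GG} obtain the rate
$1/\sqrt n$ over a finite horizon. Motte and Pham~\cite{MP} treat every
$\beta$ and allow common noise, with an exponent that in general vanishes as
$\beta\to1$. B\"auerle~\cite{B} shows that average-optimal mean-field policies
are near-optimal when $\beta$ is close to one and $n$ is large. The closest
negative result known to us is due to Yardim, Goldman and He~\cite{YGH}. They
construct a mean-field \emph{game} whose unstable population flow makes
exponentially many players necessary.

In the theory of epidemics, it has long been understood that a deterministic
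model can recover from a level far below one individual~\cite{Mollison}. The
choice between eradication and continued control is analyzed in~\cite{BH},
interventions that promote fade-out in~\cite{BBR}, and extinction times of
uncontrolled epidemics in a switching environment in~\cite{PS}.

This paper answers the question of~\cite{AA} on the exponential scale, for
every model in a monotone class that contains their example
(Assumptions~\ref{a1}--\ref{a3}). The threshold for near-optimality of
$\tilde g$ is
\[
 n=\exp\Big(\frac{\kappa^*+o(1)}{1-\beta}\Big),
\]
and the limiting loss is found for each smaller positive exponent. In
particular, no bound on this loss that decays as a fixed power of $n$ can have
a prefactor polynomial in the horizon. In contrast to~\cite{YGH}, the result
concerns a control problem, holds throughout a class of models, and identifies
the constant in the exponent. Its cause is also different. Optimality is shown
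to force the mean-field trajectory to be stable, so that $\tilde g$ delivers
the cost it predicts on both sides of the threshold. It fails because it
overlooks eradication.

Several tools are borrowed: the logarithmic scale for population
sizes~\cite{DM,CMT}, Lagrange multipliers for Markov decision
problems~\cite{Altman}, the vanishing discount method~\cite{Puterman}, and the
Denjoy--Schwartz estimate of distortion by a sum of interval
lengths~\cite{dMvS}.

Section~\ref{sec:prob} describes the model and two problems, which are solved
in Section~\ref{sec:theory}. Section~\ref{sec:ex} evaluates the threshold for
the rumor control example, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:prob}

\subsection{Notational convention}
Write $\delta=1-\beta$. Limits are taken as $\delta\to0$, and estimates inside
limiting arguments are asserted for all sufficiently small $\delta$. An event
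holds \emph{with high probability} if its probability tends to one. The letter
$C$ denotes constants that may depend on the model and on fixed auxiliary
parameters, but not on $\beta$ or $n$. The history up to time $t$ is
$\mathcal F_t$, and $\E_t=\E[\,\cdot\mid\mathcal F_t]$. For a function $b$,
put $\|b\|=\max|b|$ and $\osc b=\max b-\min b$. Logarithms are natural.

\subsection{Model}
The model is that of~\cite{AA}. Each of $n$ users is susceptible or infected,
and $m_t$ is the infected fraction at time $t\ge1$. At time $1$ the users are
infected independently with a fixed probability $p_1\in(0,1]$.

\subsubsection{\textbf{Options and infectious process}}
The manager selects $u_t$ from a finite set $\mathcal U$. The infectious
process $z_t$, which acts as a random environment, takes values in a finite
set $\mathcal Z$. It starts at a fixed $z_1$ and has transition probabilities
$P(z'|z,u)$.

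\subsubsection{\textbf{Dynamics of users}}
Given $\mathcal F_t$, the users and the infectious process move independently.
A susceptible user is infected with probability $f^0(u_t,m_t,z_t)$, and an
infected user recovers with probability $f^1(u_t,m_t,z_t)$. Put
\[
 \phi(u,p,z)=(1-p)f^0(u,p,z)+p\,(1-f^1(u,p,z))
\]
and $\phi_t=\phi(u_t,\cdot,z_t)$. As $nm_{t+1}$ is a sum of conditionally
independent Bernoulli variables,
\begin{equation}\label{eq:mom}
 \E_tm_{t+1}=\phi_t(m_t),\quad
 \operatorname{Var}_t m_{t+1}\le\phi_t(m_t)/n .
\end{equation}

\subsubsection{\textbf{Cost}}
The per-step cost is $c_t=c(u_t,m_t,z_t)\ge0$. A strategy $g$ chooses $u_t$ as
a function of $(m_{1:t},z_{1:t})$. It is called \emph{blind} if it uses only
$z_{1:t}$. Let
\[
 J_n(g)=\E\sum_{t\ge1}\beta^{t-1}c_t,\qquad J_n^*=\min_gJ_n(g).
\]

\subsubsection{\textbf{Infinite population}}
For $n=\infty$, the fraction $m_t$ is replaced by $p_t$, where
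$p_{t+1}=\phi_t(p_t)$. The optimal cost from $(p,z)$ satisfies
\begin{multline}\label{eq:bell}
 V_\beta(p,z)=\min_u\Big(c(u,p,z)\\
 +\beta\sum_{z'}P(z'|z,u)V_\beta(\phi(u,p,z),z')\Big),
\end{multline}
and $J_\infty^*=V_\beta(p_1,z_1)$. The \emph{infinite-population strategy}
$\tilde g$ computes $p_t$ and applies a minimizer of~\eqref{eq:bell} at
$(p_t,z_t)$, with ties broken arbitrarily. It is blind, so it can be used for
any $n$.

\subsection{Problem statement}
Primes on $\phi$ denote derivatives in $p$. Define $r(u,z)=\phi'(u,0,z)$ and
$c^0(u,z)=c(u,0,z)$, and write $r_t,c^0_t$ for their values at $(u_t,z_t)$.

\begin{Assumption}\label{a1}
The functions $f^0,f^1$ are $C^2$ in $p\in[0,1]$, with $f^0(u,0,z)=0$ and
$r(u,z)>0$. For some $k\ge1$ and all $u,z$, one has $\phi'\ge0$,
$\phi''\le k\phi'$, and
\[
 (q-p)/k\le c(u,q,z)-c(u,p,z)\le k(q-p),\quad p\le q .
\]
\end{Assumption}

The bound on $\phi''$ holds whenever each map $\phi(u,\cdot,z)$ is either
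concave or has a positive derivative on $[0,1]$. The conditions on the dynamics
thus cover the mass-action model $f^0=a(u,z)p$, $f^1=d(u,z)$ with $a+d\le1$
and $d<1$.

\begin{Assumption}\label{a2}
Every state of $\mathcal Z$ can be reached from every other with positive
probability under some sequence of options. There are an option $u^\circ$ and
a number $r^\circ<1$ with $\phi(u^\circ,p,z)\le r^\circ p$ for all $p,z$.
\end{Assumption}

A third assumption, expressing persistence, is stated in the next section.
The population size $n=n(\beta)$ is taken to satisfy
\begin{equation}\label{eq:scale}
 \delta\log n\to\kappa\in[0,\infty].
\end{equation}

\begin{Problem}\label{p1}
Determine the limit of $\delta J_n^*$, and find strategies that attain it.
\end{Problem}

\begin{Problem}\label{p2}
Determine all $\kappa>0$ for which $J_n(\tilde g)/J_n^*\to1$.
\end{Problem}

\section{Theoretical results}\label{sec:theory}

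Under Assumption~\ref{a1}, $\phi(p)/p=\int_0^1\phi'(sp)\,ds$ is positive and
Lipschitz on $[0,1]$. Hence there is $R>1$ such that, for all $u,z$ and
$p,q\in(0,1]$,
\begin{gather}
 p/R\le\phi(p)\le Rp,\qquad 0\le\phi'(p)\le R,\label{eq:R}\\
 |\log(\phi(p)/(rp))|\le Cp,\label{eq:lin}\\
 |\log\phi(p)-\log\phi(q)|\le R^2|\log p-\log q|.\label{eq:loglip}
\end{gather}
The last bound follows from $p\phi'(p)/\phi(p)\le R^2$.

By~\eqref{eq:lin}, the logarithm of a small infected fraction moves by about
$\log r_t$ per step. Attach a price $\mu\ge0$ to this movement, and consider
the Markov decision problem on $\mathcal Z$ with per-step cost
$c^0+\mu\log r$. It is finite and communicating, so the following standard
facts apply~\cite[Chs.~8--9]{Puterman}. Its optimal average cost $G(\mu)$ does
not depend on the initial state. One rule $\mathcal Z\to\mathcal U$ attains it
from all initial states. Moreover, for some function $b_\mu$ and all $u,z$,
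\begin{multline}\label{eq:acoe}
 G(\mu)+b_\mu(z)\le c^0(u,z)+\mu\log r(u,z)\\
 +\sum_{z'}P(z'|z,u)b_\mu(z').
\end{multline}
Summing~\eqref{eq:acoe} gives, for any strategy and bounded stopping time
$\tau$,
\begin{equation}\label{eq:sum}
 \E_\tau\sum_{t\ge\tau}\beta^{t-\tau}(c_t^0+\mu\log r_t)
 \ge\frac{G(\mu)}\delta-\osc b_\mu .
\end{equation}

There are finitely many rules, so $G$ is concave and has finitely many affine
pieces. On any compact interval, $b_\mu$ can be taken Lipschitz in $\mu$:
interpolate linearly between its values at the endpoints and at the
breakpoints of $G$, which preserves~\eqref{eq:acoe}.

If $G(\mu)=\ell-\nu\mu$ on a piece, call $(\ell,\nu)$ a \emph{mode}. Some rule
is optimal at two different points of this piece; fix one and call it the rule
of the mode. Each of its recurrent classes must then have stationary means
$\ell$ and $-\nu$ for $c^0$ and $\log r$. By the ergodic theorem, under this
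rule and from any initial state, almost surely as $T\to\infty$,
\begin{equation}\label{eq:erg}
 \frac1T\sum_{t\le T}c^0_t\to\ell,\qquad
 \frac1T\sum_{t\le T}\log r_t\to-\nu .
\end{equation}
The mode of the piece that starts at $\mu=0$ is the \emph{idle} mode. Its cost
$\lambda_0:=G(0)$ is the optimal average cost of a network without infection.

\begin{Assumption}\label{a3}
The slope of $G$ at $\mu=0$ is positive.
\end{Assumption}

Equivalently, the linearized infection grows exponentially under every rule
that is optimal in its absence. Assumptions~\ref{a1}--\ref{a3} are in force
from now on.

Since $G(\mu)\le\|c\|+\mu\log r^\circ$, the function $G$ has a maximum
$\bar G>\lambda_0$ and a largest maximizer $\bar\mu>0$. For $y\le\bar G$, let
$\rho(y)$ be the largest root of $G(\mu)=y$. The function $\rho$ is
continuous, piecewise affine, decreasing and at least $\bar\mu$. Define
\begin{equation}\label{eq:K}
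 K(y)=\int_{\lambda_0}^y\frac{ds}{\rho(s)},\qquad v=K^{-1}.
\end{equation}
Then $v$ is strictly increasing on $(-\infty,K(\bar G)]$, its derivative
$v'=\rho(v)$ is locally Lipschitz, and
\begin{equation}\label{eq:hj}
 v(0)=\lambda_0,\qquad G(v'(w))=v(w).
\end{equation}

The first lemma compares initial conditions, uniformly in the horizon.

\begin{Lemma}\label{l1}
There is $C_0$ such that, for all $\beta$, all $p,q\in(0,1]$ and all $z,z'$,
\[
 V_\beta(p,z)\le V_\beta(q,z')+C_0\big(1+\log^+(p/q)\big).
\]
\end{Lemma}
\begin{proof}
Under a blind strategy the law of $(u_t,z_t)_{t\ge1}$ does not depend on the
initial fraction. Since $\phi$ and $c$ are nondecreasing in $p$, so is
$V_\beta$.

By Assumption~\ref{a2}, the state $z'$ can be reached from anywhere in
expected time at most some $D$. Let $L=\log(1/r^\circ)$, and choose an integer
$B$ with $BL\ge D\log R+1$. Starting from $(p,z)$, repeat the following round:
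apply $u^\circ$ for $B$ steps, then steer to $z'$. Let $T_i$ be the steering
time in round $i$, and set
\[
 Y_0=\log(p/q),\qquad Y_i=Y_{i-1}-BL+T_i\log R .
\]
After round $i$ the infected fraction is at most $qe^{Y_i}$. Let $I$ be the
first $i\ge1$ with $Y_i\le0$. The process $Y_i+i$ is a supermartingale, and
$Y_i\ge\min\{Y_0,0\}-BL$ for $i\le I$. Optional stopping gives
$\E I\le Y_0^++BL$. The first $I$ rounds therefore cost at most
$\|c\|(B+D)(Y_0^++BL)$ in expectation. They end at $z'$ with a fraction at most
$q$, from which the optimal cost is at most $V_\beta(q,z')$.
\end{proof}

Put $\lambda_\beta=\delta V_\beta(1,z_1)$ and
$h=V_\beta-\lambda_\beta/\delta$. By Lemma~\ref{l1},
\begin{equation}\label{eq:h}
 -C_0(1+\log(1/p))\le h(p,z)\le C_0 .
\end{equation}

Upper bounds will come from the following blind strategies. A \emph{schedule}
is a step function $(\ell(s),\nu(s))$ on an interval $[0,S]$, with modes as
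values, such that
\[
 X(s):=\int_0^s\nu(s')\,ds'\ge0,\qquad 0\le s\le S .
\]
Given $\epsilon>0$, let $t_0=\lceil\epsilon/\delta\rceil$ and
$t_1=t_0+\lceil S/\delta\rceil$. The associated \emph{campaign} applies
$u^\circ$ for $t<t_0$. For $t_0\le t<t_1$, it applies the rule of the mode
scheduled at $s=\delta(t-t_0)$.

\begin{Lemma}\label{l2}
Let $\epsilon'=\frac\epsilon2\log(1/r^\circ)$. Under a campaign, uniformly in
$n\le\infty$, one has $m_{t_1}\le e^{-(X(S)+\epsilon')/\delta}$ with high
probability, and
\[
 \delta\,\E\sum_{t<t_1}\beta^{t-1}c_t
 \le\epsilon\|c\|+\int_0^Se^{-s}\ell(s)\,ds+o(1).
\]
\end{Lemma}
\begin{proof}
Let $\gamma_t=r^\circ$ for $t<t_0$ and $\gamma_t=e^\delta r_t$ otherwise, and
put $\Gamma_t=\prod_{j<t}\gamma_j$. The inequality $\phi_t(m)\le\gamma_tm$
holds for all $m$ if $t<t_0$. By~\eqref{eq:lin}, it holds for $m\le\delta^2$
if $t\ge t_0$. Stop $m_t/\Gamma_t$ at the first $t\ge t_0$ with $m_t>\delta^2$
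or $t=t_1$. This gives a nonnegative supermartingale with initial value at most
one. With probability at least $1-\delta$, it never exceeds $1/\delta$.

The law of $(u_t,z_t)$ does not depend on $n$. By~\eqref{eq:erg}, applied to
each phase of the schedule,
\[
 \delta\log\Gamma_t+2\epsilon'+X(\min\{\delta(t-t_0),S\})\to0
\]
in probability, uniformly over $t_0\le t\le t_1$. With high probability,
therefore, $m_t\le\Gamma_t/\delta\le e^{-\epsilon'/\delta}\le\delta^2$ from
$t_0$ up to and including the stopping time. On this event the stopping time is
$t_1$, and the first assertion follows. On the same event,
$c_t\le c_t^0+k\delta^2$ for $t_0\le t<t_1$. The second assertion now follows
from~\eqref{eq:erg} by summation by parts and bounded convergence.
\end{proof}

\begin{Theorem}\label{t1}
Let Assumptions~\ref{a1}--\ref{a3} hold. Then $\delta J_\infty^*$ converges to
a limit $\lambda\in(\lambda_0,\bar G]$, which does not depend on $(p_1,z_1)$.
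Furthermore, $\lambda\ge G(\mu)$ for every $\mu\ge0$ such that
\begin{equation}\label{eq:costly}
 c(u,p,z)\ge c^0(u,z)+\mu\log\frac{r(u,z)p}{\phi(u,p,z)}
\end{equation}
for all $u,z$ and $p>0$. In particular, $\lambda=\bar G$ if~\eqref{eq:costly}
holds for $\mu=\bar\mu$.
\end{Theorem}
\begin{proof}
Run $\tilde g$, designed for $\beta$, in the infinite population, and write
$h_t=h(p_t,z_t)$. By~\eqref{eq:bell},
$c_t=\lambda_\beta+h_t-\beta\E_th_{t+1}$. Evaluate this strategy with a larger
discount factor $\hat\beta=1-\hat\delta$:
\[
 V_{\hat\beta}(p_1,z_1)\le\frac{\lambda_\beta}{\hat\delta}+h_1
 +(\delta-\hat\delta)\sum_{t\ge1}\hat\beta^{t-1}\E h_{t+1}.
\]
Using~\eqref{eq:h} and rearranging,
\begin{multline}\label{eq:two}
 0\le\hat\delta(\delta-\hat\delta)\,
 \E\sum_{t\ge1}\hat\beta^{t-1}(C_0-h_{t+1})\\
 \le\lambda_\beta-\lambda_{\hat\beta}+C\delta .
\end{multline}
Thus $\limsup_{\hat\beta\to1}\lambda_{\hat\beta}\le\lambda_\beta+C\delta$ for
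every $\beta$, so $\lambda_\beta$ has a limit $\lambda$. By~\eqref{eq:h},
$\delta V_\beta(p,z)\to\lambda$ for all $p>0$ and $z$.

Suppose that~\eqref{eq:costly} holds. Along any trajectory,
\begin{equation}\label{eq:tel}
 \sum_{t\ge1}\beta^{t-1}\log\frac{p_{t+1}}{p_t}
 =\delta\sum_{t\ge1}\beta^{t-1}\log\frac{p_{t+1}}{p_1},
\end{equation}
which is at most $\log(1/p_1)$. Together with~\eqref{eq:sum}, this shows that
every strategy satisfies
\begin{equation}\label{eq:low}
 J_\infty(g)\ge G(\mu)/\delta-\osc b_\mu-\mu\log(1/p_1).
\end{equation}
Hence $\lambda\ge G(\mu)$. By~\eqref{eq:lin} and Assumption~\ref{a1},
condition~\eqref{eq:costly} holds for all small $\mu>0$. Assumption~\ref{a3}
then gives $\lambda>\lambda_0$.

Finally, let $(\ell_+,\nu_+)$ and $(\ell_-,\nu_-)$ be the modes immediately to
the right and left of $\bar\mu$, so that $\nu_+>0\ge\nu_-$. Choose $a\in[0,1)$
with $a\nu_++(1-a)\nu_-=0$. Since $\ell_\pm-\nu_\pm\bar\mu=\bar G$, it follows
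that $a\ell_++(1-a)\ell_-=\bar G$. Schedule the first mode for time $aS$ and
the second for time $(1-a)S$, and continue optimally after the campaign. By
Lemma~\ref{l2} and~\eqref{eq:h}, on letting $\epsilon\to0$,
\[
 (1-e^{-S})\lambda\le\int_0^Se^{-s}\ell(s)\,ds .
\]
Dividing by $S$ and letting $S\to0$ gives $\lambda\le\bar G$.
\end{proof}

The threshold can now be defined:
\begin{equation}\label{eq:kstar}
 \kappa^*:=K(\lambda)=\int_{\lambda_0}^{\lambda}\frac{dy}{\rho(y)}
 \in(0,\infty).
\end{equation}

To evaluate $\tilde g$ in a finite network, one has to control the growth of
sampling errors. The general bound $R^t$ is too large when $\kappa$ is small.
The next lemma shows that, along optimal trajectories, the growth is
subexponential in the horizon.

\begin{Lemma}\label{l3}
Fix $A,x>0$, and let $N=\lceil A/\delta\rceil$. Under $\tilde g$, with high
probability:
\begin{enumerate}
\item[(i)] $p_t>e^{-x/\delta}$ for all $t\le N$;
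\item[(ii)] $\prod_{j=s}^{t-1}\phi_j'(p_j)\le e^{x/\delta}$ for all
$1\le s\le t\le N$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) Put $S=x/(4\log R)$ and $T=\lfloor S/\delta\rfloor$. From a fraction
$p\le e^{-x/(2\delta)}$, use the idle mode for $T$ steps and then continue
optimally. By~\eqref{eq:R}, the fraction stays below $e^{-x/(4\delta)}$ during
these steps. Hence~\eqref{eq:erg} and~\eqref{eq:h} give, uniformly in such $p$
and in $z$,
\[
 \delta V_\beta(p,z)\le(1-e^{-S})\lambda_0+e^{-S}\lambda+o(1).
\]
As $\lambda>\lambda_0$, there is $\alpha>0$ with $h(p,z)\le-\alpha/\delta$ for
all these states.

If $p_t\le e^{-x/\delta}$ for some $t\le N$, the next $T$ fractions are all at
most $e^{-x/(2\delta)}$. Take $\hat\delta=\delta/2$ in~\eqref{eq:two}. The
random sum there has nonnegative terms, and on this event it is at least
$\hat\beta^{N+T}T\alpha/\delta\ge\delta^{-2}/C$. By~\eqref{eq:two} and
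Theorem~\ref{t1}, its expectation is $o(\delta^{-2})$. This proves (i).

(ii) Fix $s\le N$. Let $q_s=p_s/2$ and $q_{j+1}=\phi_j(q_j)$ for $j\ge s$, with
the options chosen by $\tilde g$ for the original trajectory. Then
$d_j:=p_j-q_j\ge0$. These options are optimal from $(p_s,z_s)$ and admissible
from $(q_s,z_s)$. By Assumption~\ref{a1} and Lemma~\ref{l1},
\[
 \frac1k\,\E_s\sum_{j\ge s}\beta^{j-s}d_j
 \le V_\beta(p_s,z_s)-V_\beta(q_s,z_s)\le C .
\]
Since $\beta^{-N}\le C$, the sum $D_s=\sum_{j=s}^Nd_j$ has $\E D_s\le C$.

The function $\phi_j'(p)e^{-kp}$ is nonincreasing. Therefore
$\phi_j'(p_j)\le e^{kd_j}\phi_j'(p)$ for $p\in[q_j,p_j]$, and integration
gives $\phi_j'(p_j)d_j\le e^{kd_j}d_{j+1}$. By induction, and because
$d_t\le1$ and $d_s=p_s/2$,
\begin{equation}\label{eq:dist}
 \prod_{j=s}^{t-1}\phi_j'(p_j)\le\frac{2e^{kD_s}}{p_s},\qquad s\le t\le N .
\end{equation}
Consider the times $s\le N$ that are multiples of
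$\lceil x/(3\delta\log R)\rceil$. Their number is bounded. By Markov's
inequality and by (i) with $x/4$ in place of $x$, with high probability the
right side of~\eqref{eq:dist} is at most $e^{x/(2\delta)}$ at all of them. In
an arbitrary product, the factors preceding the first such time contribute at
most $Re^{x/(3\delta)}\le e^{x/(2\delta)}$. This proves (ii).
\end{proof}

\begin{Theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} and~\eqref{eq:scale} hold with $\kappa>0$.
Then $\delta J_n(\tilde g)\to\lambda$.
\end{Theorem}
\begin{proof}
Fix $A>0$ and let $N=\lceil A/\delta\rceil$. Since $\kappa>0$, one has
$N\le n^{1/20}$, and with high probability all products in Lemma~\ref{l3}(ii)
are at most $n^{1/20}$. By~\eqref{eq:mom} and Chebyshev's inequality, with
probability at least $1-Nn^{-1/3}$, the quantities $|m_1-p_1|$ and
$|m_{t+1}-\phi_t(m_t)|$, $t<N$, are all at most $n^{-1/3}$. On these events,
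$e_t=|m_t-p_t|$ satisfies
\[
 e_{t+1}\le\phi_t'(p_t)e_t+Ce_t^2+n^{-1/3}.
\]
If $e_1,\dots,e_t\le n^{-1/5}$, iterating this inequality gives
\[
 e_{t+1}\le Nn^{1/20}(Cn^{-2/5}+n^{-1/3})\le Cn^{-7/30},
\]
which is at most $n^{-1/5}$. Thus $e_t\le n^{-1/5}$ for all $t\le N$ with high
probability. The options and the infectious process are the same in both
systems, so
$\limsup\delta|J_n(\tilde g)-J_\infty^*|\le\|c\|e^{-A}$. Let $A\to\infty$.
\end{proof}

\begin{Remark}
The stability condition of~\cite{AA} is not needed here, and
\cite[Theorem~3]{AA} is not used. The proof of that theorem takes the larger of
the Lipschitz constants of $f^0$ and $f^1$ as a Lipschitz constant of $\phi$,
which is not valid in general. In Section~\ref{sec:ex} these two numbers are
$1$ and $2$, respectively.
\end{Remark}

The next theorem solves Problem~\ref{p1}. Its lower bound applies to all
strategies, including those that observe $m_t$.

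\begin{Theorem}\label{t3}
Let Assumptions~\ref{a1}--\ref{a3} and~\eqref{eq:scale} hold. Then
\[
 \delta J_n^*\to v(\min\{\kappa,\kappa^*\}),
\]
and this limit is attained by blind strategies.
\end{Theorem}
\begin{proof}
The upper bound is established in the first step, and the lower bound in the
remaining four.

\emph{Step 1: upper bound.}
For $\kappa\ge\kappa^*$, use $\tilde g$ and Theorem~\ref{t2}, since
$v(\kappa^*)=\lambda$. Let $\kappa<\kappa^*$. At a level $y$, let $(\ell,\nu)$
be the mode immediately to the right of $\rho(y)$. Then $\nu>0$ and
$y=\ell-\nu\rho(y)$. Solve, one piece at a time,
\[
 \dot y=-\nu\rho(y)=y-\ell,\qquad y(0)=v(\kappa).
\]
The speed is bounded away from zero, so $y$ reaches $\lambda_0$ at a finite
time $S$. The modes visited form a schedule. Since $\frac d{ds}K(y)=-\nu$ and
$\frac d{ds}(e^{-s}y)=-e^{-s}\ell$,
\[
 X(S)=\kappa,\qquad
 \int_0^Se^{-s}\ell(s)\,ds+e^{-S}\lambda_0=v(\kappa).
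\]
Run the campaign, and then use the idle mode forever. By Lemma~\ref{l2}, with
high probability $m_{t_1}\le e^{-(\kappa+\epsilon')/\delta}<1/n$. In that case
$m_t=0$ for all $t\ge t_1$. By Lemma~\ref{l2} and~\eqref{eq:erg}, the
normalized cost is at most $v(\kappa)+\epsilon\|c\|+o(1)$. It remains to let
$\epsilon$ tend to zero sufficiently slowly.

\emph{Step 2: a good event.}
For $\kappa=0$, the lower bound follows from $c_t\ge c_t^0$ and~\eqref{eq:sum}
with $\mu=0$. Otherwise, fix $0<w<\min\{\kappa,\kappa^*\}$ and $\epsilon>0$
with $w+\epsilon<\kappa$. It suffices to prove
$\delta J_n(g)\ge v(w)-o(1)$ uniformly in $g$. Define
\[
 w_t=w+\delta\log m_t,\qquad \eta=e^{-\epsilon/(3\delta)},
\]
and let $\tau$ be the first time at which $w_t\le0$ or $t\ge\delta^{-2}$. For
$t<\tau$, one has $nm_t\ge e^{\epsilon/\delta}$. By~\eqref{eq:mom}
and~\eqref{eq:R}, the conditional probability that
$|m_{t+1}/\phi_t(m_t)-1|>\eta/2$ is then at most $4R\eta$. Consequently, the
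event $H\in\mathcal F_\tau$ on which $m_1\ge p_1/2$ and
\begin{equation}\label{eq:good}
 |\log m_{t+1}-\log\phi_t(m_t)|\le\eta\quad\text{for all }t<\tau
\end{equation}
has high probability.

The following consequence of Doob's inequality is used twice. If $\xi_t$ are
martingale differences bounded by $C$, then
\begin{equation}\label{eq:doob}
 M(\xi):=\max_{s\le\tau}\Big|\sum_{t<s}\beta^{t-1}\xi_t\Big|
\end{equation}
satisfies $\E M(\xi)\le C\delta^{-1/2}$.

\emph{Step 3: the cost of any initial period.}
Let $T=\lceil\delta^{-1/2}\rceil$. Follow the network with a mean-field
trajectory that is reset every $T$ steps. That is, set $q_1=m_1$ and
$\hat q_{t+1}=\phi_t(q_t)$, and let $q_{t+1}=m_{t+1}$ if $T$ divides $t$ and
$q_{t+1}=\hat q_{t+1}$ otherwise. On $H$ and up to time $\tau$,
\eqref{eq:loglip} and~\eqref{eq:good} show that $\log q_t$ and $\log\hat q_t$
are within $TR^{2T}\eta\le\delta$ of $\log m_t$.

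For $t<\tau$, put
\[
 \xi_t=V_\beta(\hat q_{t+1},z_{t+1})-\E_tV_\beta(\hat q_{t+1},z_{t+1}).
\]
As $\hat q_{t+1}$ is positive and $\mathcal F_t$-measurable, Lemma~\ref{l1}
gives $|\xi_t|\le C_0$. By~\eqref{eq:bell}, on $H$,
\[
 V_\beta(q_t,z_t)\le c_t+C\delta
 +\beta V_\beta(\hat q_{t+1},z_{t+1})-\beta\xi_t .
\]
By Lemma~\ref{l1}, each reset changes $V_\beta$ by at most $2C_0$. The
discounted number of resets is at most
$\sum_{i\ge1}\beta^{iT}\le\delta^{-1/2}$. Sum the last display
and apply~\eqref{eq:h} at both ends. On $H$, simultaneously for all
$s\le\tau$,
\begin{equation}\label{eq:first}
 \sum_{t<s}\beta^{t-1}c_t\ge
 (1-\beta^{s-1})\frac{\lambda_\beta}\delta-\frac C{\sqrt\delta}-M(\xi).
\end{equation}

\emph{Step 4: the cost of the final descent.}
Define
\[
 \mu_t=v'(w_t),\qquad \Psi_t=v(w_t)/\delta+b_{\mu_t}(z_t).
\]
These are used for $t<\tau$ and, on $H$, for $t=\tau$. In both cases
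$w_t\in[-1,w]$, so $\mu_t$ lies in a fixed compact interval, on which $b_\mu$
is chosen Lipschitz. For $t<\tau$, let
$\zeta_t=b_{\mu_t}(z_{t+1})-\E_tb_{\mu_t}(z_{t+1})$.

Suppose that $H$ holds, $t<\tau$ and $m_t\le\delta$. By~\eqref{eq:lin}
and~\eqref{eq:good}, $w_{t+1}-w_t=\delta\log r_t+O(\delta^2)$. Taylor's formula
and~\eqref{eq:hj} then yield
\begin{multline*}
 \beta\Psi_{t+1}=v(w_t)/\delta-G(\mu_t)+\mu_t\log r_t\\
 +b_{\mu_t}(z_{t+1})+O(\delta).
\end{multline*}
Combining this with~\eqref{eq:acoe} and $c_t\ge c_t^0$,
\begin{equation}\label{eq:step}
 c_t+\beta\Psi_{t+1}\ge\Psi_t+\zeta_t-C\delta .
\end{equation}

On $H$, one has $\tau>1$ and $m_1>\delta$. Let $\sigma-1$ be the last time
$t<\tau$ with $m_t>\delta$. Then $m_\sigma\ge\delta/(2R)$, so
$\delta\Psi_\sigma\ge v(w)-o(1)$ with a deterministic error term. Moreover,
\[
 \beta^{\tau-1}\Psi_\tau\le\beta^{\tau-1}\lambda_0/\delta+C,
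\]
because either $v(w_\tau)\le\lambda_0$, or $\tau\ge\delta^{-2}$ and
$\beta^{\tau-1}\le\delta$. Summing~\eqref{eq:step} over $\sigma\le t<\tau$
gives, on $H$,
\begin{multline}\label{eq:second}
 \delta\sum_{\sigma\le t<\tau}\beta^{t-1}c_t\ge
 \beta^{\sigma-1}v(w)-\beta^{\tau-1}\lambda_0\\
 -2\delta M(\zeta)-o(1).
\end{multline}

\emph{Step 5: conclusion.}
By~\eqref{eq:sum} with $\mu=0$,
\begin{equation}\label{eq:third}
 \delta\,\E_\tau\sum_{t\ge\tau}\beta^{t-1}c_t
 \ge\beta^{\tau-1}\lambda_0-C\delta .
\end{equation}
Although $\sigma$ is not a stopping time, \eqref{eq:first} holds pathwise and
may be used with $s=\sigma$. Multiply it by $\delta$, add~\eqref{eq:second}
and~\eqref{eq:third}, and take expectations on $H$. Since costs are
nonnegative,
\[
 \delta J_n(g)\ge
 \E\big[(1-\beta^{\sigma-1})\lambda_\beta+\beta^{\sigma-1}v(w);H\big]-o(1).
\]
As $\lambda_\beta\to\lambda>v(w)$ and $\Pb(H)\to1$, the right side is at least
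$v(w)-o(1)$.
\end{proof}

Problem~\ref{p2} is settled by combining the three theorems.

\begin{Corollary}\label{c1}
Let Assumptions~\ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] Under~\eqref{eq:scale} with $\kappa>0$,
\[
 \lim\frac{J_n(\tilde g)}{J_n^*}=\lim\frac{J_\infty^*}{J_n^*}
 =\frac\lambda{v(\min\{\kappa,\kappa^*\})}.
\]
This limit equals one if and only if $\kappa\ge\kappa^*$.
\item[(ii)] Fix $\alpha>0$. If $J_n(\tilde g)-J_n^*\le B(\beta)n^{-\alpha}$
for all $n$ and $\beta$, then
\[
 \liminf_{\beta\to1}\,(1-\beta)\log B(\beta)\ge\alpha\kappa^* .
\]
The same holds with $J_\infty^*$ in place of $J_n(\tilde g)$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Part (i) follows from Theorems~\ref{t1}--\ref{t3}, since $v$ is strictly
increasing, $v(0)\ge0$ and $v(\kappa^*)=\lambda$. For (ii), take
$n=\lceil e^{\kappa/\delta}\rceil$ with $0<\kappa<\kappa^*$. Both differences
tend to infinity, so eventually $B(\beta)\ge e^{\alpha\kappa/\delta}$. Let
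$\kappa$ increase to $\kappa^*$.
\end{proof}

\begin{Remark}
The criterion in~\cite[Problem~2]{AA} compares $J_n(\tilde g)$ with
$J_\infty^*$. For $0<\kappa<\kappa^*$ the ratio of these two costs tends to
one, while both exceed $J_n^*$ by a constant factor. If $\lambda_0=0$, this
factor is unbounded as $\kappa\downarrow0$. The loss is not caused by a lack of
observations, since the campaign in Step~1 is also blind.
\end{Remark}

\section{A social network example}\label{sec:ex}

The threshold can be found in closed form for the rumor control problem
of~\cite[Example~1]{AA}. All of its data are kept except the discount factor.

\textbf{Example 1:} Let $\mathcal Z=\{0,\dots,4\}$, $p_1=0.15$ and
$c=c^0+3.8p$. The options are to wait ($u=1$), to block the source ($u=2$) and
to broadcast a correction ($u=3$):
\begin{center}
\begin{tabular}{c|cccc}
$u$ & $f^0$ & $f^1$ & $c^0$ & $r$\\ \hline
$1$ & $0.2(z+1)p$ & $0$ & $0$ & $1.2+0.2z$\\
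$2$ & $0.2p$ & $0$ & $1+0.2z$ & $1.2$\\
$3$ & $0.1p^2$ & $0.8$ & $5$ & $0.2$
\end{tabular}
\end{center}
Blocking resets $z$ to $0$. Under the other options, a state $z<4$ increases by
one with probability $0.3$, and otherwise $z$ is unchanged.

For $u=1,2$, one has $\phi=p+ap(1-p)$ with $0<a\le1$, which is concave and
nondecreasing. For $u=3$, one has $\phi=0.2p+0.1p^2(1-p)$, so that
$\phi'\ge0.1$ and $\phi\le0.225p$. Assumptions~\ref{a1} and~\ref{a2} hold, and
$\lambda_0=0$.

Let $\pi$ be the rule that waits at $z=0$ and blocks otherwise. Its average
cost at price $\mu$ is $\frac{18}{65}+\mu\log1.2$, and that of constant
broadcasting is $5-\mu\log5$. These lines meet at the point
\[
 \mu_*=\frac{307}{65\log6}\approx2.636,\quad
 y_*=5-\mu_*\log5\approx0.7575 .
\]
Put $b(0)=0$ and $b(z)=\frac{47}{65}+0.2z$ for $z\ge1$. Then~\eqref{eq:acoe}
holds for $\mu_*$ and $b$, with $y_*$ in place of $G(\mu_*)$. Indeed, the slack
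is zero under $\pi$. It is $47/65$ for blocking at $z=0$, at least
$\mu_*\log1.4-y_*>0$ for waiting at $z\ge1$, and between $0$ and $18/65$ for
broadcasting. Hence $G(\mu_*)=y_*$.

Since $G$ lies below both lines, $\bar\mu=\mu_*$ and $\bar G=y_*>0$, which
gives Assumption~\ref{a3} by concavity. Every slope of $G$ is at least
$-\log5$, so $G(\mu)=5-\mu\log5$ for $\mu\ge\bar\mu$. Thus
$\rho(y)=(5-y)/\log5$. Furthermore, for all options,
\begin{equation}\label{eq:exlog}
 -p/2\le\log(rp/\phi)\le-\log(1-p/2)\le p\log2,
\end{equation}
and $\bar\mu\log2<1.83<3.8$. So~\eqref{eq:costly} holds at $\bar\mu$, and
$\lambda=\bar G$. Equations~\eqref{eq:K} and~\eqref{eq:kstar} become
\begin{gather*}
 v(\kappa)=5\big(1-e^{-\kappa/\log5}\big),\\
 \kappa^*=\log5\cdot\log\frac{325\log6}{307\log5}\approx0.264 .
\end{gather*}
The simulation in~\cite{AA} has $\beta=0.9$ and $n=200$, so that
$\delta\log n\approx0.53$ lies above this threshold.

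The gap can also be certified without taking limits. Let $\beta=0.999$ and
$n\le10^9$. Broadcast for $20$ steps, and then wait forever. For $t\le21$, one
has $\E m_t\le0.15\cdot0.225^{t-1}$. The rumor thus survives with probability
at most $n\,\E m_{21}<2\cdot10^{-5}$, and
\[
 J_n^*\le100+\frac{3.8\cdot0.15}{0.775}+3800\cdot2\cdot10^{-5}<101 .
\]
On the other hand, \eqref{eq:low} with $\osc b<1.53$ gives $J_\infty^*\ge750$.

To bound $J_n(\tilde g)$, first consider the infinite-population strategy that
broadcasts when $p_t>0.01$ and follows $\pi$ otherwise. It keeps
$p_t\ge0.002$ for all $t$ and $p_t\le0.012$ for $t\ge3$, so
$\sum\beta^{t-1}p_t\le12.2$. By~\eqref{eq:tel} and~\eqref{eq:exlog},
$\sum\beta^{t-1}\log r_t\ge-\log75-6.1$. Its slack in~\eqref{eq:acoe} is at
most $18/65$. Therefore
\begin{multline*}
 J_\infty^*\le1000\big(\bar G+\tfrac{18}{65}\big)+1.53\\
 +\bar\mu(\log75+6.1)+3.8\cdot12.2<1110 .
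\end{multline*}
Now let $U=\E\sum\beta^{t-1}c_t^0$ and $W=\E\sum\beta^{t-1}p_t$ under
$\tilde g$. Then $U+3.8W\le1110$. Applying~\eqref{eq:low} to the cost
$c^0+1.83p$ gives $U+1.83W\ge750$. Eliminating $W$ yields $U\ge415$. The
implementation cost $U$ is paid whatever the population size, so
\[
 J_n(\tilde g)\ge415>4J_n^*\qquad\text{for all }n\le10^9 .
\]

\section{Conclusions}\label{sec:conc}

For monotone, controllable and persistent infections in the sense of
Assumptions~\ref{a1}--\ref{a3}, the optimal cost was determined in the joint
limit of many users and a long horizon. For $\kappa>0$, the
infinite-population strategy attains its predicted cost, but it is
asymptotically optimal only if $\kappa\ge\kappa^*$. Below the threshold, a
blind campaign with finitely many phases eradicates the infection at
asymptotically optimal cost.

The results locate the threshold up to a factor $\exp(o(1/(1-\beta)))$ in $n$,
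and the width of the transition remains open. They do not cover the quantized
strategy of~\cite[Corollary~1]{AA}, whose rounding can send a small fraction to
zero. Networks with several types of users, and networks with rare
reinfection from outside, are natural next cases.

\end{document}
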